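\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Hc}{\mathsf H}

\title{Random Fourier Features in Constant Time per Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m$ independent random Fourier features, the Gaussian kernel on $\R^d$ is estimated without bias, and an error of $t$ has probability at most $2\exp(-mt^2/2)$. Mahabadi, Silwal and Wagner recently showed that the Fastfood map, which runs in time $O((d+m)\log d)$, attains this bound up to a logarithmic loss in the exponent. We improve both the running time and the tail. We construct an unbiased feature map that runs in time $O(m+d\log m)$ and satisfies the bound $2\exp(-mt^2/2)$ for all $t\le1/\log m$. A variant satisfies it for every $t$ and runs in time $O(m+d\log^3m)$. Thus, once $m$ exceeds $d$ by a polylogarithmic factor, the guarantee of independent features costs a constant number of operations per feature. The proof combines a redundant Hadamard frame that can be applied in linear time with a third-order concentration argument based on the F\"ollmer drift.
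\end{abstract}

\section{Introduction}
Many kernel algorithms become scalable when the kernel is replaced by an inner product of short explicit vectors. For the Gaussian kernel $e^{-\norm{x-y}^2/2}$, the standard way to do this is by random Fourier features (RFF) \cite{RR}. One draws frequencies $\omega_1,\ldots,\omega_m\sim\Nor(0,I_d)$ and sets
\begin{equation}\label{eq:rff}
 F(x)=\frac1{\sqrt m}\oplus_{i=1}^m\big(\sin(\omega_i^Tx),\ \cos(\omega_i^Tx)\big).
\end{equation}
Then $F(x)^TF(y)$ is unbiased, and if the frequencies are independent, its error exceeds $t$ with probability at most $2\exp(-mt^2/2)$. The price of independence is $\Theta(d)$ operations per feature.

Structured frequencies lower this price. Fastfood \cite{LSS} obtains $d$ features from two Hadamard transforms, so each feature costs $\Theta(\log d)$. Its best analysis is the main theorem of Mahabadi, Silwal and Wagner \cite[Theorem 1.1]{MSW}: the map is unbiased, runs in time $O((d+m)\log d)$, and satisfies
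\begin{equation}\label{eq:msw}
 \Pr\left[|F(x)^TF(y)-e^{-\norm{x-y}^2/2}|\ge t\right]\le\eta+2\exp\left(-\frac{mt^2}{4\log(2d/\eta)}\right)
\end{equation}
for all $t>0$ and $0<\eta<1$. Two overheads remain. For failure probability $\delta$, this bound asks for $\log(d/\delta)$ times more features than independent sampling does, and each of those features takes $\log d$ time.

\paragraph{Our results.}
We remove both overheads at once. Our feature map has exactly Gaussian frequencies, needs as many features as independent sampling up to a constant, and produces each one in $O(1)$ time after $O(d\log m)$ work on the input. The underlying fact is that the time of a constant number of Hadamard transforms of order $N$ suffices for $N\log N$ useful features, where Fastfood extracts $N$. Table \ref{tbl} compares the bounds.

\paragraph{Kernel density estimation (KDE).}
The savings carry over to Gaussian KDE with additive error $\varepsilon$, for which we get query time $O(d\log d+\varepsilon^{-2}\log(1/\delta))$ unless $\delta$ is doubly exponentially small in $1/\varepsilon$. See Section \ref{sec:kde}.

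\paragraph{Conventions.}
The bandwidth is $1$, logarithms are natural, and $\norm\cdot$ is the Euclidean norm. As in \cite{MSW}, real arithmetic, elementary functions, and scalar uniform and Gaussian samples have unit cost, so a Gamma sample takes expected constant time \cite{MT}. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant. The entrywise product is $\odot$.

\subsection{Formal statement of results}

\begin{table}[t]
\caption{Unbiased features for the Gaussian kernel with error $\varepsilon$ and failure probability $\delta$ on each fixed pair. Here $m_0=\varepsilon^{-2}\log(2/\delta)$. The third row assumes $\log\log(2/\delta)\le1/\varepsilon$.}
\label{tbl}
\begin{center}
\begin{tabular}{lll}
\toprule
\textsc{Reference}&\textsc{Out dim.}&\textsc{Time for $x\mapsto F(x)$}\\
\midrule
Independent features \cite{RR}&$O(m_0)$&$O(dm_0)$\\
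Fastfood, as analyzed in \cite{MSW}&$O(m_0\log(d/\delta))$&$O(m_0\log(d/\delta)\log d+d\log d)$\\
\midrule
Theorem \ref{thm:main}&$O(m_0)$&$O(m_0+d\log m_0)$\\
Theorem \ref{thm:all}&$O(m_0)$&$O(m_0+d\log^3m_0)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{thm:main}
Let $d,m\ge2$. There is a randomized map $F:\R^d\to\R^{2m}$ of the form \eqref{eq:rff}, computable in time $O(m+d\log m)$, in which every $\omega_i$ has distribution $\Nor(0,I_d)$. For all $x,y\in\R^d$,
\begin{equation}\label{eq:mean}
 \E[F(x)^TF(y)]=e^{-\norm{x-y}^2/2},
\end{equation}
and for all $t>0$,
\begin{equation}\label{eq:tail}
 \Pr\left[|F(x)^TF(y)-e^{-\norm{x-y}^2/2}|\ge t\right]\le2\exp\left(-\frac m2\min\left\{t^2,\frac t{\log m}\right\}\right).
\end{equation}
\end{theorem}

Since $d\log(m/d)\le m$, the running time equals $O(m+d\log\min\{d,m\})$. It is never worse than that of \cite{MSW}, and for $m\ge d\log d$ it is $O(m)$, the time needed to write the output.

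The tail is never worse either. The right side of \eqref{eq:msw} is at least $2e^{-\sqrt m\,t/2}$ for every $\eta$: if $\eta$ is smaller than this quantity, then $\log(2d/\eta)>\sqrt m\,t/2$, and the second term is larger than it. So \eqref{eq:msw} is nontrivial only when $\sqrt m\,t>1$, and in that case $\min\{mt^2,mt/\log m\}\ge\sqrt m\,t$.

\begin{remark}[sampling the map]\label{rem:sample}
The map uses one fixed orthogonal matrix $U$, stored in $O(m)$ words, that depends only on $m$. We prove its existence by a random construction, which takes time $O(m)$ and succeeds with probability at least $1-\exp(-m^{1/6})$. A successful $U$ serves all $d,x,y,t$, and \eqref{eq:mean} holds even for an unsuccessful one. Given $U$, the map is sampled in expected time $O(m+d\log m)$. This matches the sampling time $O(d+m)$ of \cite{MSW} when $m\ge d\log d$, and is larger by at most a logarithm otherwise.
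\end{remark}

The restriction $t\le1/\log m$ on the subgaussian range can be lifted at an additive cost.

\begin{theorem}\label{thm:all}
Let $d,m\ge2$. There is a randomized map of the form \eqref{eq:rff}, with every $\omega_i\sim\Nor(0,I_d)$, that is computable in time
$O(\min\{m+d\log^3m,\ (d+m)\log m\})$
and satisfies, for all $x,y\in\R^d$ and all $t>0$,
\[
 \Pr\left[|F(x)^TF(y)-e^{-\norm{x-y}^2/2}|\ge t\right]\le2\exp(-mt^2/2).
\]
\end{theorem}

This running time is $O(m)$ for $m\ge d\log^3d$, and is always $O((d+m)\log d)$. For $m>d\log^2m$ the distribution is defined by conditioning on a likely event, and we do not claim an efficient exact sampler for it.

\begin{theorem}\label{thm:radial}
Let $\kk(z)=\E_S\exp(-S\norm z^2/2)$ for a random variable $S\ge0$. Theorems \ref{thm:main} and \ref{thm:all} hold for the kernel $\kk(x-y)$, with its spectral measure in place of $\Nor(0,I_d)$. Sampling the map takes $m$ additional draws of $S$.
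\end{theorem}

By Schoenberg's theorem \cite{Sch}, these are the continuous normalized radial kernels that are positive definite in every dimension. They include the exponential, rational quadratic and Mat\'ern kernels. Unlike \cite[Theorem 1.2]{MSW}, we do not cover kernels that are positive definite only up to a fixed dimension.

For $\varepsilon\le1/8$ and $\delta\le\varepsilon^4$, every feature map needs time $\Omega(d+m_0/\log(1/\varepsilon))$ \cite[Theorem 1.3]{MSW}. In the $m_0$ term, only the factor $\log(1/\varepsilon)$ now separates the upper and lower bounds. We leave open whether time $O(d+m)$ is possible when $m$ is much smaller than $d\log d$.

\subsection{Techniques}
Suppose first that a unit input has been turned into a standard Gaussian vector $g\in\R^N$. Take $M=NL$ unit vectors $w_i$ that form $L$ orthonormal bases, and estimate $e^{-r^2/2}$ by $\frac1M\sum_i\cos(r\,w_i^Tg)$. The Brascamp--Lieb argument of \cite{MSW} values these terms at $N$ independent samples, however large $L$ is. This is tight, because the average fluctuates with $\norm g^2$. However, if $\sum_j|\ip{w_i}{w_j}|^3=O(1)$ for all $i$, then $\norm g^2$ is the only obstruction, and normalizing $g$ brings the error down to $M^{-1/2}$.

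We construct such bases from the Hadamard basis by applying a reflection to a few tensor factors. On average, each basis differs from a previously computed one in $O(1)$ factors. With $L\approx\log N$, all $M$ inner products take $O(M)$ time.

The tail bound must be uniform in the distance $r$, so it cannot rest on Lipschitz constants of $\cos(r\,\cdot)$. We represent a deviation event by its F\"ollmer drift and apply It\^o's formula three times. Each derivative costs a factor $r$, and each time integral gains it back from the damping of the heat semigroup. The third derivative is bounded deterministically by the condition on cubes.

To produce $g$, we replace the Gaussian diagonal of Fastfood by scaled random rotations of blocks of size $O(\log N)$. The frequencies stay exactly Gaussian, and the input now has to be flat only on average over each block. This is how we avoid the factor $\log(d/\eta)$.

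\subsection{Related work}
The closest work is \cite{MSW}, which improved on the bounds in \cite{LSS,BLM,Wag}. Guarantees that are uniform over a bounded domain are studied in \cite{CN}. These constructions spend at least logarithmic time per feature. The discrete Fourier transform has recently been computed with $O(n(\log n)^{1-10^{-13}})$ operations and unrestricted coefficients \cite{OAI}. That cost is still superlinear, and we use only the ordinary fast Hadamard transform.

Several ingredients have precedents. Normalizing the Gaussian factor and giving each row its own radius comes from \cite{LSS}, and is analyzed in \cite{MSW}. That orthogonality cancels the leading error term is the principle of orthogonal random features \cite{ORF}. Concentration through higher derivatives is developed in \cite{AW,BCG}. Lehec \cite{Leh} used the F\"ollmer drift \cite{Fol} to prove functional inequalities, including Brascamp--Lieb. Our flattening lemma descends from \cite{AC}. Its proof uses iterated sign randomization as in \cite{AL,AR} (see \cite{SX} for recent work), the splitting of a vector by magnitude as in \cite{KW}, and the combination of local uncertainty principles with expanders from \cite{Ind,GLR}.

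\section{Random Fourier features: technical background}\label{sec:bg}
Let $\kk(z)=\E_{\omega\sim\mu}\cos(\omega^Tz)$ be a kernel with spectral measure $\mu$. The map \eqref{eq:rff} satisfies $F(x)^TF(y)=\frac1m\sum_i\cos(\omega_i^Tz)$ with $z=x-y$. It is therefore unbiased whenever each $\omega_i$ has distribution $\mu$. We draw the frequencies in two stages.

\begin{definition}
A \emph{pool} is a random probability measure $\pi$ on $\R^d$ that is symmetric about the origin. It is \emph{exact} if $\E\pi=\mu$. We write
\[
 \Phi_\pi(z)=\E_{\omega\sim\pi}\cos(\omega^Tz),\qquad\Delta_\pi(z)=\Phi_\pi(z)-\kk(z).
\]
The feature map of the pool is \eqref{eq:rff}, where we first draw $\pi$ and then draw $\omega_1,\ldots,\omega_m$ independently from $\pi$.
\end{definition}

Write $\norm Z_{L^q}=(\E|Z|^q)^{1/q}$. We freely use the standard equivalence, up to the values of the constants, of the following three statements about a random variable $Z$:
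\begin{itemize}
\item $\norm Z_{L^q}\le C(a\sqrt q+a'q)$ for all $q\ge1$;
\item $\Pr[|Z|>C(a\sqrt q+a'q)]\le Ce^{-q}$ for all $q\ge1$;
\item $\Pr[|Z|>s]\le C\exp(-c\min\{s^2/a^2,s/a'\})$ for all $s>0$.
\end{itemize}
Hoeffding's inequality has a little slack for random cosines. The next lemma uses it to absorb the error of an accurate pool.

\begin{lemma}\label{lem:pool}
There is an absolute constant $c_0>0$ with the following property. Suppose $0\le\kk(2z)\le\kk(z)$ for all $z$, let $n\in(0,\infty]$, and suppose
\begin{equation}\label{eq:good}
 \norm{\Delta_\pi(z)}_{L^q}\le c_0\big(\sqrt{q/m}+q/n\big)\qquad\text{for all $z$ and all $q\ge1$.}
\end{equation}
Then the feature map of $\pi$ satisfies
$\Pr[|F(x)^TF(y)-\kk(x-y)|\ge t]\le2\exp(-\frac12\min\{mt^2,nt\})$.
\end{lemma}

\begin{proof}
Let $\alpha=1/320$. We first show that every $X\in[-1,1]$ with variance at most $0.6$ satisfies
\begin{equation}\label{eq:slack}
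 \varphi(\lambda):=\log\E e^{\lambda(X-\E X)}\le(1-\alpha)\lambda^2/2 .
\end{equation}
By symmetry take $\lambda>0$. The value $\varphi''(s)$ is the variance of $X$ under a tilted law whose density is at most $e^{2s}$. It is thus at most $1$ always, and at most $0.6e^{0.2}<3/4$ for $s\le0.1$. For $\lambda\le8$ this gives
\[
 \varphi(\lambda)=\int_0^\lambda(\lambda-s)\varphi''(s)\,ds\le\frac{\lambda^2}2-\frac\lambda8\min\{\lambda,0.1\}\le(1-\alpha)\frac{\lambda^2}2.
\]
For $\lambda>8$ we have $\varphi(\lambda)\le2\lambda\le\lambda^2/4$.

Let $z=x-y$ and $h=\frac12\min\{mt^2,nt\}$. We may assume $t\le2$ and $h\ge\log2$. Fix a constant $K\ge2$ with $2^{-\alpha/2}+2^{1-K}\le1$. For $q=Kh$, the right side of \eqref{eq:good} is at most $2c_0Kt$. If $c_0$ is small enough, Markov's inequality gives $|\Delta_\pi(z)|,|\Delta_\pi(2z)|\le\alpha t/4$, except with probability $2e^{-Kh}$.

Fix such a $\pi$. For $\omega\sim\pi$, the variance of $\cos(\omega^Tz)$ is
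\[
 \tfrac12\big(1+\Phi_\pi(2z)\big)-\Phi_\pi(z)^2\le\tfrac12+\tfrac12\kk(z)-\kk(z)^2+\tfrac54\alpha\le\tfrac9{16}+\tfrac54\alpha<0.6 .
\]
Since $(1-\alpha/4)^2/(1-\alpha)\ge1+\alpha/2$, Chernoff's bound with \eqref{eq:slack} shows that $|F(x)^TF(y)-\Phi_\pi(z)|\ge(1-\alpha/4)t$ has probability at most $2e^{-(1+\alpha/2)h}$. The total failure probability is at most $2e^{-h}(e^{-\alpha h/2}+e^{-(K-1)h})\le2e^{-h}$.
\end{proof}

\section{Fast random features for the Gaussian kernel (Theorem \ref{thm:main})}\label{sec:main}
In this section and the next, $\kk(z)=e^{-\norm z^2/2}$. We first build a pool on $\R^N$, where $N$ is a power of $4$ larger than a suitable absolute constant. General $d$ is handled in Section \ref{sec:finish}. Let $L$ be the power of $2$ with $\log N\le L<2\log N$, and put
\[
 M=NL,\qquad b=16L,\qquad\gamma_q=\sqrt{q/M}+q/N .
\]
Split $[N]$ into $N/b$ consecutive \emph{blocks} of size $b$, and let $u_{[j]}$ denote the $j$th block of $u\in\R^N$.

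Let $O_j$ be Haar orthogonal $b\times b$ matrices and let $\rho_j\sim\chi_b$, all independent. Define
\[
 G=\mathrm{diag}(\rho_1O_1,\ldots,\rho_{N/b}O_{N/b}),\qquad\bar G=\frac{\sqrt{N/b}}{\norm\rho}\,G,\qquad V=W\bar GQ .
\]
Here $W\in\R^{M\times N}$ is the fixed matrix of Lemma \ref{lem:frame} below, and $Q$ is the random orthogonal matrix of Lemma \ref{lem:flat}, independent of $G$.

One unusually large $\rho_j$ would affect all rows of $V$ at once, so we confine this possibility to a single extra row. Let $\mathcal G$ be the event that $b/4\le\rho_j^2\le4b$ for all $j$. By the Chernoff bound for $\chi^2_b$,
\[
 p:=\Pr[\mathcal G^c]\le(N/b)\cdot2e^{-0.3b}\le N^{-2}.
\]
Let $\theta_1,\ldots,\theta_M$ be the rows of $V$, with $G$ conditioned on $\mathcal G$. Let $\theta_0$ be the first row of $W\bar G_0Q$, where $G_0$ is an independent copy of $G$ conditioned on $\mathcal G^c$. Given these vectors, the pool $\pi$ is the law of $R\theta_I$. The index $I$ is $0$ with probability $p$ and is otherwise uniform in $[M]$, and $R$ is an independent $\chi_N$ variable with a random sign.

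\begin{proposition}\label{prop}
The pool $\pi$ is exact. The pool and $m$ frequencies from it can be sampled in expected time $O(M+m)$, and the $m$ inner products with a given vector can be computed in time $O(M+m)$. For all $z\in\R^N$ and $q\ge1$,
\[
 \norm{\Delta_\pi(z)}_{L^q}\le C\,(1-\kk(z))\,\gamma_q .
\]
\end{proposition}

\subsection{Preliminaries}

\begin{lemma}[a linear-time frame]\label{lem:frame}
There is a matrix $W\in\{\pm N^{-1/2}\}^{M\times N}$, applicable in time $O(M)$, whose rows $w_i$ satisfy
\[
 W^TW=L\,I_N\qquad\text{and}\qquad\sum_{i'=1}^M|\ip{w_i}{w_{i'}}|^3\le3\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Write the normalized Hadamard matrix of order $N$ as $H=H_4\otimes\cdots\otimes H_4$. Let $h$ be a column of $H_4$ and let $\Lambda=I_4-2hh^T$. This reflection has entries $\pm\frac12$. So does $\Lambda H_4$, which is $H_4$ with one column negated.

Let $L=2^J$, and choose disjoint groups of $1,2,\ldots,J$ tensor factors. There are enough factors because $J=O(\log\log N)$. Let $\Lambda_j$ act as $\Lambda$ on each of the $j$ factors in the $j$th group, and as the identity on the others. These are commuting involutions. We obtain $W$ by stacking the $L$ matrices
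\[
 W_E=\Big(\prod_{j\in E}\Lambda_j\Big)H,\qquad E\subseteq[J].
\]
Each is orthogonal with entries $\pm N^{-1/2}$, so $W^TW=LI_N$.

We have $W_EW_{E'}^T=\prod_{j\in E\triangle E'}\Lambda_j$. With $s=\sum_{j\in E\triangle E'}j$, every row of this matrix has $4^s$ nonzero entries, each of magnitude $2^{-s}$. The cubes of their magnitudes sum to $2^{-s}$. Summing over $E'$ gives $\prod_{j\le J}(1+2^{-j})<e$.

To apply $W$, compute $Hx$ in time $O(N\log N)$. For nonempty $E$ with $j=\min E$, compute $W_Ex=\Lambda_jW_{E\setminus\{j\}}x$ in time $O(jN)$. There are $2^{J-j}$ sets with minimum $j$, so the total is $O(NL\sum_jj2^{-j})=O(M)$.
\end{proof}

The \emph{block profile} $\sigma(u)\in\R^N$ of a vector $u$ takes the constant value $\sqrt{N/b}\,\norm{u_{[j]}}$ on the $j$th block. If $\norm u=1$ then $\norm{\sigma(u)}^2=N$, and if the blocks also have equal norms then $\sigma(u)$ is the all-ones vector $\mathbf 1$.

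\begin{lemma}[block flattening; see Appendix \ref{app}]\label{lem:flat}
There are an absolute constant $A\ge2$ and a random orthogonal matrix $Q$ such that for every unit $z\in\R^N$ and every $q\ge1$, with probability at least $1-Ce^{-q}$, the profile $\sigma=\sigma(Qz)$ satisfies
\begin{equation}\label{eq:flat}
 \sum_{l:\,\sigma_l>A}\sigma_l^2\le Cq\qquad\text{and}\qquad\norm{\sigma-\mathbf 1}^2\le C(N/b+q).
\end{equation}
Given the fixed matrix $U$ of Lemma \ref{lem:U}, $Q$ can be sampled and applied in time $O(N\log N)$.
\end{lemma}

\begin{lemma}[F\"ollmer drift \cite{Fol}]\label{lem:follmer}
Let $E\subseteq\R^N$ have standard Gaussian measure at least $e^{-q}$. On some filtered probability space there are a standard Brownian motion $\beta$ in $\R^N$ and an adapted process $u$ with $\E\int_0^1\norm{u_s}^2ds\le2q$, such that $\beta_1+\int_0^1u_s\,ds\in E$ almost surely.
\end{lemma}

This is \cite[Theorem 2]{Leh}, applied to Wiener measure conditioned on the path being in $E$ at time $1$. That measure has relative entropy at most $q$.

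\subsection{Concentration after removing the quadratic term}
For $r>0$, write $r_*=\min\{1,r^2\}$ and
\[
 f_r(x)=\frac1M\sum_{i=1}^M\cos(r\,w_i^Tx)-e^{-r^2/2}+\frac{r^2}2e^{-r^2/2}\left(\frac{\norm x^2}N-1\right).
\]

\begin{lemma}\label{lem:conc}
Let $\tau\in[0,2A]^N$ satisfy $\norm\tau^2=N$, let $x_0\in\R^N$, and let $g\sim\Nor(0,I_N)$. For all $r>0$ and $q\ge1$,
\[
 \Pr\left[|f_r(x_0+\tau\odot g)|>Cr_*\big(\gamma_q+\norm{x_0}^2/N\big)\right]\le2e^{-q}.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be a Brownian motion and let $u$ be any adapted process with $\E\int_0^1\norm{u_s}^2ds\le2q$. Put $X_s=x_0+\tau\odot(\beta_s+\int_0^su_{s'}ds')$. We will show that
\begin{equation}\label{eq:drift}
 |\E f_r(X_1)|\le Cr_*\big(\gamma_q+\norm{x_0}^2/N\big).
\end{equation}
This suffices. If either one-sided deviation event in the lemma had probability at least $e^{-q}$, then Lemma \ref{lem:follmer} would give a drift violating \eqref{eq:drift}.

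\emph{The expansion.} Let $h_s=e^{-r^2(1-s)/2}$ and
\[
 \psi_s(a)=h_s\cos(ra)-h_0+\tfrac12r^2h_0(a^2-s).
\]
This function and its derivatives in $a$ solve $\partial_s\psi+\frac12\psi''=0$. Also $|\psi_s''|\le2r^2h_s$ and $|\psi_s'''|\le r^3h_s$. For $j=0,1,2,3$ define the tensor
\[
 S^{(j)}_s=\frac1M\sum_{i=1}^M\psi_s^{(j)}(w_i^TX_s)\,w_i^{\otimes j}.
\]
Since $\frac1M\norm{Wx}^2=\norm x^2/N$, we have $S^{(0)}_1=f_r(X_1)$. The entries of $w_i$ are $\pm N^{-1/2}$, so each $w_i^TX_s$ has quadratic variation $s\norm\tau^2/N=s$. It\^o's formula therefore gives
\begin{equation}\label{eq:ito}
 dS^{(j)}_s=S^{(j+1)}_s\cdot\big(\tau\odot(d\beta_s+u_s\,ds)\big),\qquad j=0,1,2,
\end{equation}
where the dot contracts one index.

\emph{Deterministic bounds.} We measure a tensor by the Euclidean norm of its entries, so that
$\norm{\sum_ia_iw_i^{\otimes j}}^2=\sum_{i,i'}a_ia_{i'}\ip{w_i}{w_{i'}}^j$.
For $j=1$ this is at most $L\norm a^2$, because $W^TW=LI_N$. For $j=2$ and $j=3$ it is at most $L\norm a^2$ and $3\norm a^2$ respectively, because the symmetric matrix $(\ip{w_i}{w_{i'}}^j)$ has absolute row sums at most $L$ and $3$. Together with $\norm{Wy}^2=L\norm y^2$, this gives, for every $y\in\R^N$,
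\begin{equation}\label{eq:det}
 \norm{S^{(3)}_s}\le r^3h_s\sqrt{\frac3M},\qquad
 \norm{S^{(3)}_s\cdot y}\le\frac{r^3h_s\norm y}N,\qquad
 \norm{S^{(2)}_s\cdot y}\le\frac{2r^2h_s\norm y}N .
\end{equation}
At time $0$ we have $|\psi_0(a)|\le r^2h_0a^2$, $|\psi_0'(a)|\le2r^2h_0|a|$ and $|\psi_0''(a)|\le r^3h_0|a|$. As $(r^2+r^3)h_0\lesssim r_*$, the same estimates give
\[
 |S^{(0)}_0|\lesssim r_*\norm{x_0}^2/N,\qquad\norm{S^{(1)}_0}+\norm{S^{(2)}_0}\lesssim\delta_0:=r_*\norm{x_0}/N .
\]

\emph{Integration.} With $\ell=\min\{1,1/r\}$, we have $\int_0^sh_{s'}^2\,ds'\le\ell^2h_s^2$. Let $a_j(s)=(\E\norm{S^{(j)}_s}^2)^{1/2}$ and $\nu=M^{-1/2}+\sqrt q/N$. In \eqref{eq:ito} we bound the Brownian integral by It\^o's isometry and the drift integral by Cauchy--Schwarz, using \eqref{eq:det} and $\norm\tau_\infty\le2A$. For $j=2$ and then $j=1$, we obtain
\begin{align*}
 a_2(s)&\lesssim\delta_0+r^3\ell h_sM^{-1/2}+r^3\ell h_s\sqrt q/N\ \le\ \delta_0+r^2h_s\nu,\\
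 a_1(s)&\lesssim\delta_0+\Big(\int_0^sa_2(s')^2ds'\Big)^{1/2}+r^2\ell h_s\sqrt q/N\ \lesssim\ \delta_0+r^2\ell h_s\nu .
\end{align*}
In particular, the Brownian integral for $j=0$ is a square-integrable martingale and has mean zero. Hence
\[
 |\E S^{(0)}_1|\lesssim|S^{(0)}_0|+\sqrt q\Big(\int_0^1a_1(s)^2ds\Big)^{1/2}\lesssim r_*\norm{x_0}^2/N+\sqrt q\,\delta_0+r^2\ell^2\sqrt q\,\nu .
\]
Finally $r^2\ell^2=r_*$, $\sqrt q\,\nu=\gamma_q$, and $\sqrt q\,\delta_0\le r_*(q+\norm{x_0}^2)/N$. This proves \eqref{eq:drift}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\paragraph{Exactness.}
Fix $Q$. Every block of $w_i$ has norm $\sqrt{b/N}$. So given $\rho$, the blocks of $\sqrt{N/b}\,G^Tw_i$ are independent and uniform on spheres of radii $\rho_j$, whatever $i$ is. When $G$ is not conditioned, this vector is standard Gaussian and its norm is $\norm\rho$. Then $Q^T\bar G^Tw_i$ is uniform on the unit sphere. The index $I$ mixes the laws of this vector conditioned on $\mathcal G$ and on $\mathcal G^c$, with their true probabilities. Hence $\theta_I$ is uniform on the sphere and $R\theta_I\sim\Nor(0,I_N)$.

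\paragraph{Running time.}
A Haar matrix of order $b$ can be sampled and applied in time $O(b^2)$ as a product of Householder reflections and signs \cite{Ste}. So $Vx$ and $\theta_0^Tx$ take time $O(M)$. Each frequency is stored as a pair $(R,I)$, and costs one lookup and one multiplication.

We condition $G$ on $\mathcal G$ by rejection. For $G_0$, the first index $j$ with $\rho_j^2$ out of range has a truncated geometric law. Earlier radii are conditioned to be in range, and later ones are unconditioned. The two tail probabilities of $\rho_j^2$ are given by finite Poisson sums, since $b$ is even. On the upper tail the log-density of $\rho_j^2$ has slope in $[-\frac12,-\frac38]$. On the lower tail the log-density of $\log\rho_j^2$ has slope in $[\frac{3b}8,\frac b2]$. In both cases, rejection from an exponential law takes expected constant time.

\paragraph{Accuracy.}
Let $r=\norm z>0$, and note that $r_*\lesssim1-\kk(z)$. Put $\Phi=\frac1M\sum_{i=1}^M\E_R\cos(R\theta_i^Tz)$. Every unit vector $\theta$ satisfies $0\le1-\E_R\cos(R\theta^Tz)\le\min\{2,Nr^2/2\}$. Since $p\le N^{-2}$, it follows that $|\Phi_\pi(z)-\Phi|\le2r_*/N$. It remains to show that for every $q\ge1$,
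\begin{equation}\label{eq:goal}
 \Pr\big[|\Phi-\kk(z)|>Cr_*\gamma_q\big]\le Ce^{-q}.
\end{equation}
On $\mathcal G$, the operator norm of $\bar G$ is at most $4$, so
$1-\Phi\le\frac N{2M}\norm{W\bar GQz}^2\le8r^2$.
Thus $|\Phi-\kk(z)|\lesssim r_*$ always. This proves \eqref{eq:goal} for $q\ge cN$, and we assume from now on that $q<cN$ for a small constant $c$.

Let $u=Qz/r$ and $\sigma=\sigma(u)$. At the cost of probability $Ce^{-q}$, fix $Q$ such that \eqref{eq:flat} holds. Write $\sigma=\sigma'+\sigma''$, where $\sigma''$ consists of the entries larger than $A$. Then
\[
 v:=\norm{\sigma'}^2/N\quad\text{satisfies}\quad0\le1-v\le Cq/N\le\tfrac12 .
\]

For the moment, let $G$ be unconditioned. Define $g$ by $g_{[j]}=\rho_jO_ju_{[j]}/\norm{u_{[j]}}$, using any fixed unit vector in place of the quotient if $u_{[j]}=0$. Then $g\sim\Nor(0,I_N)$ and $\bar Gu=\sigma\odot\hat g$, where $\hat g=g/\norm g$. Put $a=\frac{r^2}2e^{-r^2v/2}\lesssim r_*$ and
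\[
 Z=\frac1M\sum_{i=1}^M\cos\big(r\,w_i^T(\sigma\odot g)\big)-e^{-r^2/2}+a\left(\frac{\norm g^2}N-1\right).
\]
The norm $\norm g$ is independent of $\hat g$ and is distributed as $|R|$. The last term therefore averages out, and
\begin{equation}\label{eq:cond}
 \Phi-\kk(z)=\E[Z\mid\hat g].
\end{equation}

Let $\tau=\sigma'/\sqrt v$ and $x_0=\sigma''\odot g/\sqrt v$. The vectors $x_0$ and $\tau\odot g$ have disjoint supports and are independent. Substituting into the definition of $f$ gives
\begin{equation}\label{eq:Z}
 Z=f_{r\sqrt v}(x_0+\tau\odot g)+\big(e^{-r^2v/2}-e^{-r^2/2}\big)-\frac aN\sum_{l=1}^N(\sigma_l'^2-1)(g_l^2-1)-\frac aN\norm{\sigma''\odot g}^2 .
\end{equation}
Let $\mathcal G'$ be the event that $\norm{\hat g_{[j]}}^2\le16b/N$ for all $j$. It contains $\mathcal G$ and depends only on $\hat g$. We claim that each term of \eqref{eq:Z}, restricted to $\mathcal G'$, has $L^q$ norm $O(r_*\gamma_q)$.
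\begin{itemize}
\item On $\mathcal G'$ we have $\norm{\sigma''\odot g}^2\le16\norm{\sigma''}^2\norm g^2/N$, because $\sigma''$ is constant on blocks. As $q\le N$, the right side has $L^q$ norm $O(q)$. This bounds the last term.
\item By Lemma \ref{lem:conc}, applied conditionally on $x_0$, the positive part of $|f_{r\sqrt v}(x_0+\tau\odot g)|-Cr_*\norm{x_0}^2/N$ has $L^q$ norm $O(r_*\gamma_q)$. The previous item controls $\norm{x_0}^2$, so this bounds the first term.
\item The second term lies between $0$ and $a(1-v)\lesssim r_*q/N$.
\item We have $|\sigma_l'^2-1|\le A^2$, and also $|\sigma_l'^2-1|\le(A+1)|\sigma_l-1|$ because $A\ge2$. By Bernstein's inequality and \eqref{eq:flat}, the third term has $L^q$ norm at most $\frac{Ca}N(\sqrt{q(N/b+q)}+q)$. This is $O(r_*\gamma_q)$ since $Nb\ge M$.
\end{itemize}
By \eqref{eq:cond} and Jensen's inequality,
\[
 \norm{(\Phi-\kk(z))\mathbf 1_{\mathcal G'}}_{L^q}\le\norm{Z\mathbf 1_{\mathcal G'}}_{L^q}\lesssim r_*\gamma_q .
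\]
By Markov's inequality, the probability that $\mathcal G$ occurs and $|\Phi-\kk(z)|>Cr_*\gamma_q$ is at most $e^{-q}$. Conditioning on $\mathcal G$ at most doubles it. This proves \eqref{eq:goal} and the proposition.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:finish}
Pad the input with zeros and cut it into $\lceil d/N\rceil$ pieces of length $N$. Take an independent pool $\pi_j$ from Proposition \ref{prop} for each piece, and let $\pi$ be their product measure, projected to the first $d$ coordinates. This pool is exact.

Let $z$ have pieces $z_j$. Then $\kk(z)=\prod_j\kk(z_j)$, and $\Phi_\pi(z)=\prod_j\Phi_{\pi_j}(z_j)$ because the pools are symmetric. Exchanging one factor at a time gives $|\Delta_\pi(z)|\le\sum_j|\Delta_{\pi_j}(z_j)|\prod_{i>j}\kk(z_i)$. Consequently,
\begin{equation}\label{eq:product}
 \norm{\Delta_\pi(z)}_{L^q}\le C\gamma_q\sum_j(1-\kk(z_j))\prod_{i>j}\kk(z_i)=C\gamma_q(1-\kk(z))\le C\gamma_q .
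\end{equation}
The evaluation time and the expected sampling time are $O(\lceil d/N\rceil(M+m))$.

Now let $N$ be the least power of $4$ with $N\ge Km/\log m$, where $K$ is a large constant. Then $N\ge\sqrt m$, so $Km/2\le M=O(m)$, and the time is $O(m+d\log m)$. For large $K$, \eqref{eq:product} implies \eqref{eq:good} with $n=m/\log m$. Lemma \ref{lem:pool} gives \eqref{eq:tail}, and exactness gives \eqref{eq:mean}. Remark \ref{rem:sample} follows from Lemma \ref{lem:U}, since $N^{1/5}\ge m^{1/6}$.\qed

\section{A subgaussian tail for every deviation (Theorem \ref{thm:all})}
Let $K$ be a large constant. If $m\le d\log^2m$, we use the pool of Section \ref{sec:finish} with $Km\le N<4Km$. Its running time is $O((d+m)\log m)$, which in this case is also $O(d\log^3m)$. By \eqref{eq:product}, it satisfies \eqref{eq:good} with $n=2m$. Only $t\le2$ matters, so Lemma \ref{lem:pool} gives the theorem.

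Suppose now that $m>d\log^2m$. We will condition the pool so that large errors never occur. Let $N$ be the least power of $4$ with
\[
 N\ge K^2\big(m/\log m+d\log^2m\big),\qquad\text{and let}\qquad\zeta=N/(Km).
\]
Then $d\le N\le10K^2m$ and $Km\le M=O(m+d\log^3m)$, which is also $O(m\log m)$. Moreover,
\begin{equation}\label{eq:zeta}
 M\zeta^2\ge N\zeta\ge K^3d\log m .
\end{equation}
Take the pool $\pi$ of Proposition \ref{prop}, viewing $\R^d$ as a subspace of $\R^N$. For every $z$ and $s>0$,
\begin{equation}\label{eq:pooltail}
 \Pr[|\Delta_\pi(z)|>s]\le C\exp(-c\min\{Ms^2,Ns\}).
\end{equation}

\paragraph{A uniform bound.}
The ball of radius $N^4$ in $\R^d$ has an $N^{-2}$-net with at most $(3N^6)^d$ points. Let $\mathcal U$ be the event that $|\Delta_\pi|\le\zeta/20$ on this net. By \eqref{eq:zeta} and \eqref{eq:pooltail}, $p':=\Pr[\mathcal U^c]\le1/N$ for large $K$. We claim that on $\mathcal U$,
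\begin{equation}\label{eq:uniform}
 |\Delta_\pi(z)|\le\zeta\qquad\text{for all }z\in\R^d .
\end{equation}
The function $\Delta_\pi$ is $2\sqrt N$-Lipschitz, and $N\zeta$ is large by \eqref{eq:zeta}. So $|\Delta_\pi|\le\zeta/10$ on the whole ball.

For $\norm z>N^4$, let $\hat z=z/\norm z$ and $\xi\sim\Nor(0,N^2)$. Then
\[
 \E_{I,R}\exp\big(-\tfrac12N^2R^2(\theta_I^T\hat z)^2\big)=\E_\xi\Phi_\pi(\xi\hat z)\le\frac1N+\frac\zeta{10}+2\Pr[|\xi|>N^4]\le\frac\zeta5 .
\]
If $|\theta_I^T\hat z|\le N^{-2}$, then the expectation over $R$ on the left is at least $1/2$. Such indices $I$ thus have probability at most $2\zeta/5$. For the other indices $|\theta_I^Tz|\ge N^2$. The density of $|R|$ is unimodal and bounded by an absolute constant, so integration by parts gives $|\E\cos(Rs)|\le C/|s|$. Altogether $|\Delta_\pi(z)|\le2\zeta/5+CN^{-2}+\kk(z)\le\zeta$, which proves \eqref{eq:uniform}.

\paragraph{Conditioning.}
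For $s\le\zeta$ we have $\min\{Ms^2,Ns\}\ge Kms^2$. By \eqref{eq:pooltail} and \eqref{eq:uniform},
\[
 \Pr[|\Delta_\pi(z)|>s\mid\mathcal U]\le C\exp(-cKms^2)\qquad\text{for all }s>0 .
\]
One more direction restores exactness. Draw $\pi$ conditioned on $\mathcal U$. If $p'>0$, independently draw a pool conditioned on $\mathcal U^c$, and keep a single sample $\theta_*$ of its direction $\theta_I$. Let $\pi_*$ be the law of $R\theta_*$ given $\theta_*$, and put $\tilde\pi=(1-p')\pi+p'\pi_*$. Then $\E\tilde\pi$ is the mean of the unconditioned pool, so $\tilde\pi$ is exact. Furthermore,
\[
 \norm{\Delta_{\tilde\pi}(z)}_{L^q}\le C\sqrt{q/(Km)}+2/N\le c_0\sqrt{q/m}.
\]
The new direction adds $O(N)$ to the evaluation time. Lemma \ref{lem:pool} with $n=\infty$ completes the proof.\qed

\section{Fast random features for other radial kernels (Theorem \ref{thm:radial})}
Let $\pi$ be the Gaussian pool used for Theorem \ref{thm:main} or Theorem \ref{thm:all}. Let $\pi'$ be the law of $\sqrt S\,\omega$, where $\omega\sim\pi$ and $S$ is independent. This is an exact pool for $\kk$, and it costs one more multiplication per feature. Its error with respect to $\kk$ is $\E_S\Delta_\pi(\sqrt S\,z)$, which satisfies \eqref{eq:good} by Minkowski's inequality. Since $0\le\kk(2z)\le\kk(z)$, Lemma \ref{lem:pool} applies.\qed

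\section{Kernel density estimation}\label{sec:kde}
For a finite set $X\subset\R^d$, let $KDE_X(y)=\frac1{|X|}\sum_{x\in X}e^{-\norm{x-y}^2/2}$. The data structure of \cite{MSW} estimates it with query time $O((d+\varepsilon^{-2}\log^2(d/\varepsilon\delta))\log d)$.

\begin{theorem}
Let $\varepsilon,\delta\in(0,1/2)$ satisfy $\log\log(2/\delta)\le1/\varepsilon$. There is a data structure that, for each fixed $y$, returns $KDE_X(y)\pm\varepsilon$ with probability at least $1-\delta$. Its size, query time and expected initialization time per point are $O(m+d\log m)$, where $m=O(\varepsilon^{-2}\log(1/\delta))$.
\end{theorem}

\begin{proof}
Let $q=\log(2/\delta)$ and $m=\lceil K\varepsilon^{-2}q\rceil$ for a large constant $K$. Store the map of Theorem \ref{thm:main} and the mean $\bar F$ of the vectors $F(x)$, $x\in X$. On query $y$, return $\bar F^TF(y)$.

Given the pool, this is an average of $m$ independent variables in $[-1,1]$. By Hoeffding's inequality, it is within $\varepsilon/2$ of its conditional mean with probability at least $1-\delta/2$. That mean differs from $KDE_X(y)$ by $\frac1{|X|}\sum_x\Delta_\pi(x-y)$. By \eqref{eq:good}, this difference has $L^q$ norm at most $c_0(\sqrt{q/m}+q\log m/m)$. As $\log m\lesssim\log K+1/\varepsilon$, the norm is at most $\varepsilon/(2e)$ for large $K$. By Markov's inequality, the difference exceeds $\varepsilon/2$ with probability at most $\delta/2$.
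\end{proof}

\section*{AI use statement}
The proofs and the text of this paper were produced by an AI system.

\appendix
\section{Block flattening}\label{app}
This appendix proves Lemma \ref{lem:flat}. The letter $B$, with or without decorations, denotes a diagonal matrix of independent random signs. Hoeffding's inequality says that for fixed vectors $x,y$,
\begin{equation}\label{eq:hoeff}
 \Pr\big[|\ip y{Bx}|>\sqrt{2q}\,\norm{x\odot y}\big]\le2e^{-q}.
\end{equation}
We write $x_S$ for $x$ with the entries outside $S$ set to zero, and $\norm x_{(s)}$ for the Euclidean norm of the $s$ entries of largest magnitude (all entries, if $s>N$). Taking a $\frac12$-net for each support gives a set $\Sigma_s$ of at most $(5eN/s)^s$ unit $s$-sparse vectors such that $\norm x_{(s)}\le2\max_{v\in\Sigma_s}|\ip vx|$ for all $x$.

\subsection{A fast matrix with an uncertainty principle}
The first lemma shows that one layer of small Hadamard transforms lets us replace a set of inputs by a much smaller set.

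\begin{lemma}\label{lem:layer}
Let $D\le N^{1/3}$ be a sufficiently large power of $2$. Split $[N]$ into \emph{cells} of size $D$, and let $\Hc$ apply the normalized Hadamard matrix to each cell. Let $P=B_3\Hc B_2\Pi\Hc B_1$, where $\Pi$ is a uniform permutation and the random factors are independent. These factors determine a set $\mathcal X'$ of at most $\exp(ND^{-2.2})$ unit vectors with the following property. For any fixed sets $\mathcal X,\mathcal Y$ of at most $\exp(ND^{-2.1})$ unit vectors each, with probability at least $1-7\exp(-N^{1/4})$,
\[
 \max_{x\in\mathcal X,\,y\in\mathcal Y}|\ip y{Px}|\le10D^{-1/20}+2\max_{x'\in\mathcal X',\,y\in\mathcal Y}|\ip y{x'}| .
\]
\end{lemma}

\begin{proof}
Let $s=N/D^2$ and $n=\lceil2ND^{-9/4}\rceil$, so that $N^{1/4}\le n\le3ND^{-9/4}$. If $\mathcal L$ and $\mathcal R$ are fixed unions of $n$ cells, then
\[
 \Pr\big[|\Pi(\mathcal L)\cap\mathcal R|\ge16n\big]\le\binom{nD}{16n}\Big(\frac{nD}N\Big)^{16n}\le\Big(\frac{enD^2}{16N}\Big)^{16n}\le D^{-4n}.
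\]
There are at most $(eN/(Dn))^{2n}\le(2D^{5/2})^n$ such pairs. So except with probability $e^{-n}$,
\begin{equation}\label{eq:expand}
 |\Pi(\mathcal L)\cap\mathcal R|\le16n\quad\text{for all unions $\mathcal L,\mathcal R$ of at most $n$ cells.}
\end{equation}
Put $\mathcal X'=B_3\Hc\,\Sigma_{16n}$. Then $\log|\mathcal X'|\lesssim ND^{-9/4}\log D$, which is at most $ND^{-2.2}$ for large $D$.

For $x\in\mathcal X$, make the following definitions in order, breaking ties by index.
\begin{itemize}
\item $S_0$ indexes the $s$ largest entries of $x$ in magnitude, and $x_1=\Hc B_1x_{S_0}$.
\item $S_1$ indexes the $s$ largest entries of $x_1$, and $\mathcal L$ is the union of the cells with more than $D^{1/4}$ elements of $S_0\cup S_1$.
\item $x_1'=\Pi\big((x_1)_{S_1\cap\mathcal L}\big)$ and $x_2=\Hc B_2x_1'$.
\item $S_2$ indexes the $s$ largest entries of $x_2$, and $\mathcal R$ is the union of the cells with more than $D^{1/4}$ elements of $\Pi(S_1)\cup S_2$.
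\end{itemize}
Each of $\mathcal L,\mathcal R$ has at most $2sD^{-1/4}\le n$ cells. A submatrix of the normalized Hadamard matrix of order $D$ with at most $D^{1/4}$ rows and columns has Frobenius norm at most $D^{-1/4}$. Applying this cell by cell shows that $(x_1)_{S_1\setminus\mathcal L}$ and $(x_2)_{S_2\setminus\mathcal R}$ have norm at most $D^{-1/4}$. Hence
\[
 Px=B_3\Hc B_2\Pi\Hc\,B_1f_1+B_3\Hc\,B_2f_2+B_3f_3+B_3\Hc v+\xi,\qquad\norm\xi\le2D^{-1/4},
\]
where
\[
 f_1=x_{S_0^c},\qquad f_2=\Pi\big((x_1)_{S_1^c}\big),\qquad f_3=(x_2)_{(S_2\cup\mathcal R)^c},\qquad v=B_2(x_1')_{\mathcal R}.
\]

We have $\norm{f_i}_\infty\le s^{-1/2}$. Moreover, $B_i$ is independent of the pair consisting of $f_i$ and the matrices to the left of $B_i$. Let $k=ND^{-2.1}\ge N^{1/4}$, and apply \eqref{eq:hoeff} with $q=3k$. Except with probability $6e^{-k}$, each of the first three terms has inner product at most $\sqrt{6k/s}=\sqrt6D^{-1/20}$ in magnitude with $y$, for all $x\in\mathcal X$ and $y\in\mathcal Y$.

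Finally, $\norm v\le1$, and $v$ is supported on $\Pi(\mathcal L)\cap\mathcal R$. By \eqref{eq:expand} it is $16n$-sparse, so $|\ip y{B_3\Hc v}|\le2\max_{x'\in\mathcal X'}|\ip y{x'}|$.
\end{proof}

\begin{lemma}\label{lem:U}
In time $O(N\log N)$ one can sample an orthogonal matrix $U$, such that $U$ and $U^T$ are applicable in time $O(N\log N)$, and with probability at least $1-\exp(-N^{1/5})$,
\begin{equation}\label{eq:uncertainty}
 |\ip y{Ux}|\le C(s/N)^{1/60}\quad\text{for all $s\ge1$ and all $s$-sparse unit vectors $x,y$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $D_j=2^{\ell_j}$, where $\ell_0$ is a large constant integer and $\ell_{j+1}=\lfloor22\ell_j/21\rfloor$. Let $j_*\ge1$ be the first index with $D_{j_*}>N^{1/3}$. The numbers $k_j=ND_j^{-2.1}$ satisfy $k_{j+1}\ge ND_j^{-2.2}$, and so $N^{1/4}\le k_{j_*}\le N^{0.3}$. Define
\[
 U_{j_*}=BHB',\qquad U_j=(P_j')^TU_{j+1}P_j\quad(j<j_*),\qquad U=U_0,
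\]
where $P_j,P_j'$ are independent layers from Lemma \ref{lem:layer} with $D=D_j$. The $\ell_j$ grow geometrically, so the total cost is $O(N\log N+N\sum_j\ell_j)=O(N\log N)$.

We claim that for fixed sets $\mathcal X,\mathcal Y$ of at most $e^{k_j}$ unit vectors each,
\begin{equation}\label{eq:induct}
 \max_{x\in\mathcal X,\,y\in\mathcal Y}|\ip y{U_jx}|\le60D_j^{-1/20},
\end{equation}
except with probability $14(j_*-j+1)\exp(-N^{1/4})$. For $j=j_*$, apply \eqref{eq:hoeff} twice with $q=3k_j$. Except with probability $4e^{-k_j}$, we first get $\norm{HB'x}_\infty\le\sqrt{6k_j/N}$ for all $x$, and then $|\ip y{U_jx}|\le6k_j/\sqrt N\le6N^{-0.2}$ for all $x,y$. This implies \eqref{eq:induct}.

For $j<j_*$, apply Lemma \ref{lem:layer} to $P_j$, with inputs $\mathcal X$ and test vectors $U_{j+1}^TP_j'\mathcal Y$, obtaining $\mathcal X'$. Then apply it to $P_j'$, with inputs $\mathcal Y$ and test vectors $U_{j+1}\mathcal X'$, obtaining $\mathcal Y'$. In each application, the test vectors are independent of the layer. The sets $\mathcal X',\mathcal Y'$ are independent of $U_{j+1}$ and have size at most $e^{k_{j+1}}$. By induction, the left side of \eqref{eq:induct} is at most $30D_j^{-1/20}+240D_{j+1}^{-1/20}$. This proves the claim when $\ell_0$ is large.

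Given $s\le N$, take the largest $j\le j_*$ with $s\log(5eN/s)\le k_j$. If there is none, then $s/N$ is bounded below by a constant and \eqref{eq:uncertainty} is trivial. Otherwise, condition on the layers with index less than $j$, and apply \eqref{eq:induct} to the two images of $\Sigma_s$ under them. This bounds the left side of \eqref{eq:uncertainty} by $240D_j^{-1/20}$. If $j=j_*$, then $D_j^{-1/20}\le N^{-1/60}$. If $j<j_*$, then $D_j^{-2.2}\le\frac sN\log\frac{5eN}s$ by maximality. In both cases $D_j^{-1/20}\lesssim(s/N)^{1/60}$. A union bound over $s$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}
Fix $U$ satisfying \eqref{eq:uncertainty}. Let each of $Q_1,Q_2$ be a product of $40$ factors of the form $UB$. Let $O$ be block diagonal with Haar orthogonal blocks of order $b$. With all random factors independent, define
\[
 Q_0=Q_1^TBQ_2,\qquad Q=HOQ_0 .
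\]
The time bounds are immediate. We may assume that $q$ is an integer.

\paragraph{Step 1: the largest entries decay.}
Let $0\le\lambda\le\frac13$, and suppose a unit vector $x$ satisfies $\norm x_{(s)}\le K(s/N)^\lambda$ for all $s\ge q$. We show that, except with probability $Ce^{-q}$,
\begin{equation}\label{eq:step}
 \norm{UBx}_{(s)}\le CK(s/N)^{\lambda+1/120}\qquad\text{for all }s\ge q .
\end{equation}
It suffices to treat $s\le N$. Fix $s$ and $v\in\Sigma_s$, and let $y=U^Tv$. Rank the entries of $x$ by decreasing magnitude. Let $I_0$ index the first $s$, and for $j\ge1$ let $I_j$ index the ranks in $(2^{j-1}s,2^js]$. By \eqref{eq:uncertainty}, $\norm{y_{I_j}}\lesssim(2^js/N)^{1/60}$. So the coordinates in $I_0$ contribute at most $CK(s/N)^{\lambda+1/60}$ to $|\ip y{Bx}|$. The other coordinates satisfy
\[
 \sum_{l\notin I_0}x_l^2y_l^2\le\sum_{j\ge1}\frac{\norm x_{(2^{j-1}s)}^2}{2^{j-1}s}\norm{y_{I_j}}^2\lesssim\frac{K^2}s\Big(\frac sN\Big)^{2\lambda+1/30},
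\]
because $2\lambda+\frac1{30}\le0.7$. Apply \eqref{eq:hoeff} at level $s\log(5eN/s)+s$, and take a union bound over $\Sigma_s$. Except with probability $2e^{-s}$,
\[
 \norm{UBx}_{(s)}\lesssim K(s/N)^{\lambda+1/60}\sqrt{\log(5eN/s)}\lesssim K(s/N)^{\lambda+1/120}.
\]
Summing over $s\ge q$ gives \eqref{eq:step}. We start from $\lambda=0$, $K=1$ and iterate $40$ times. For every unit $x$, except with probability $Ce^{-q}$,
\begin{equation}\label{eq:third}
 \norm{Q_ix}_{(s)}\lesssim(s/N)^{1/3}\qquad\text{for all }s\ge q .
\end{equation}

\paragraph{Step 2: subgaussian marginals.}
Let $v,z$ be unit vectors and $q\le N$. Suppose $x=Q_2z$ and $y=Q_1v$ satisfy \eqref{eq:third}. Let $I$ be the union of the positions of the $q$ largest entries of each. These coordinates contribute at most $C(q/N)^{2/3}$ to $|\ip y{Bx}|$. An entry of rank $s>q$ has magnitude $O(s^{-1/6}N^{-1/3})$, so the fourth powers of these entries sum to $O(1/N)$. By Cauchy--Schwarz, $\sum_{l\notin I}x_l^2y_l^2\lesssim1/N$. Now \eqref{eq:hoeff} gives
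\begin{equation}\label{eq:subg}
 \Pr\big[|\ip v{Q_0z}|>C\sqrt{q/N}\big]\le Ce^{-q}.
\end{equation}
This is trivial for $q>N$. By conditioning on $O$, it also holds with $Q$ in place of $Q_0$.

\paragraph{Step 3: heavy blocks.}
Let $u$ be either $Q_0z$ or $Qz$. There are at most $N^j\le e^{jb}$ unions of $j$ blocks, and the unit sphere on each has a $\frac12$-net of size $5^{jb}$. Apply \eqref{eq:subg} at level $4jb+q$ to these net points, and sum over $j\ge1$. Except with probability $Ce^{-q}$, every union $I$ of blocks satisfies
\[
 \sum_{l\in I}\sigma(u)_l^2=N\norm{u_I}^2\le C_1(|I|+q)
\]
for an absolute constant $C_1$. Choose $A\ge2$ with $A^2\ge2C_1$, and take $I=\{l:\sigma(u)_l>A\}$. Then $C_1|I|$ is at most half the left side, so the left side is at most $2C_1q$. This is the first bound in \eqref{eq:flat}, for both $Q_0z$ and $Qz$.

\paragraph{Step 4: balanced blocks.}
We use two standard consequences of the logarithmic Sobolev inequality on the sphere and its tensorization \cite[Chapter 5]{Led}. Let $X$ be uniform on a product of spheres in $\R^b$ of radii at most $\varrho$. Then every smooth $f$ satisfies $\operatorname{Var}f(X)\le C\varrho^2b^{-1}\E\norm{\nabla f(X)}^2$, and every $1$-Lipschitz $f$ satisfies $\Pr[f(X)>\E f(X)+C\varrho\sqrt{q/b}]\le e^{-q}$.

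By Step 3, except with probability $Ce^{-q}$, we can write $Q_0z=x'+x''$, supported on disjoint sets of blocks, where $\norm{x'_{[j]}}\le A\sqrt{b/N}$ for all $j$ and $\norm{x''}^2\lesssim q/N$. Fix such a $Q_0$. The vector $Ox'$ is uniform on a product of spheres with $\varrho^2/b\le A^2/N$.

Let $u'=HOx'$. The second moment matrix of $Ox'$ is diagonal, and the entries of $H$ are $\pm N^{-1/2}$. Hence $\E\norm{u'_{[j]}}^2=\frac bN(1-\norm{x''}^2)$. The variance inequality gives $\operatorname{Var}\norm{u'_{[j]}}^2\lesssim\frac1N\E\norm{u'_{[j]}}^2\le b/N^2$. Consider the $1$-Lipschitz function
\[
 \Psi(u)=\frac{\norm{\sigma(u)-\mathbf 1}}{\sqrt N}=\Big(\sum_j\big(\norm{u_{[j]}}-\sqrt{b/N}\big)^2\Big)^{1/2}.
\]
The mean and variance above give
\[
 \E\Psi(u')^2\le\frac Nb\sum_j\E\big(\norm{u'_{[j]}}^2-b/N\big)^2\lesssim\frac1b+\norm{x''}^4 .
\]
By the concentration inequality and $\norm{x''}\le1$, except with probability $e^{-q}$,
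\[
 \Psi(Qz)\le\Psi(u')+\norm{x''}\lesssim b^{-1/2}+\sqrt{q/N}.
\]
This is the second bound in \eqref{eq:flat}.\qed

\end{document}
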